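# Restarted Hidden Vectors: An Optimal Estimator of the Valley Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

HVAdam estimates the direction of a valley floor with a *hidden vector*, which is repeatedly replaced by the shortest point on the line through itself and the newest input. Its published $O(1/T)$ error bound assumes that nearly noiseless inputs keep arriving. We ask what the rate is without this assumption. For independent gradients with total noise variance $\sigma^2$, in a valley whose squared wall slopes decay like $j^{-a}$, we prove that $T$ times the squared error converges almost surely to $\sigma^2/(2a)$. The update therefore improves on plain averaging only by a constant. One restart from the gradient average changes the exponent. With a damped denominator, the expected error becomes $O(\sqrt d/T)$ for every bounded, centered noise of rank $d$ orthogonal to the floor. This bound has no condition number and holds with or without momentum. No estimator has a better worst-case rate, whatever its memory.

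## 1 Introduction

In a narrow valley, a gradient is the sum of a small component along the floor and a large, changing component across the walls. Momentum reduces the second component by averaging. HVAdam (Zhang et al. 2025) tries to cancel it geometrically, using one extra vector. It also restarts this vector when the floor appears to have turned.

The update has classical relatives. Restricted to a segment, it is the step of Gilbert (1966), which Davis et al. (2022) apply to random gradients. On the whole line, it is minimal residual smoothing (Zhou and Walker 1994). The usual analysis of such steps gives error $O(T^{-1/2})$. Canon and Cullum (1968) showed that the related Frank–Wolfe line search can be essentially this slow.

Near its target, the update resembles the Kaczmarz method, whose exponential rate depends on the smallest eigenvalue of the data (Strohmer and Vershynin 2009). For linear iterations of this kind, there are polynomial rates under regularity conditions (Berthier, Bach, and Gaillard 2020; De Sa et al. 2026) and condition-free bounds on residuals (Evron et al. 2022; Dereziński and Dong 2026). The hidden vector is nonlinear, and we need its distance to the target.

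Errors of order $1/T$ also arise in vector balancing (Alweiss, Liu, and Sawhney 2021) and quadrature. The closest such result is by Hayakawa (2026): some convex combination of $T$ bounded samples lies within $O(d/T)$ of their mean with high probability. Our problem allows affine weights, but they must be found in one pass without knowing the mean.

This leaves three questions. **1. Finding the True Rate:** How much better than averaging is the hidden vector? **2. Understanding Restarts:** Can a restart help when the valley does not change? **3. Identifying the Limit:** How well could an estimator do if it stored every gradient? Our contributions are as follows:

- We find an almost sure law, with its exact constant, for the hidden vector without restarts. We also show that its worst-case error has order $T^{-1/2}$ with only two walls.
- We prove that one restart gives error $O(\sqrt d/T)$ for bounded noise. The rank $d$ can be replaced by an effective dimension, and the inputs can be momentum vectors.
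- We determine the minimax rate under a $p$-th moment bound for every $p\in[2,\infty]$. The restarted hidden vector attains it.

## 2 Background and Motivation

**Notations**

- $g_t=v^*+\zeta_t$: the gradient at step $t$, in a real separable Hilbert space. The target $v^*$ is fixed.
- $\zeta_t$: independent copies of a vector $\zeta$ with $\mathbb E\zeta=0$ and $\langle v^*,\zeta\rangle=0$ almost surely.
- $\sigma_p=(\mathbb E\|\zeta\|^p)^{1/p}$, with the essential supremum for $p=\infty$. We write $\sigma=\sigma_2$ and assume $0<\sigma<\infty$.
- $\lambda_j,e_j$: the positive eigenvalues of the covariance of $\zeta$ and orthonormal eigenvectors. Their number $d\le\infty$ is the *noise rank*.
- $d_T=\sum_j\min\{1,T\lambda_j/\sigma^2\}$: the *effective dimension*. It satisfies $1\le d_T\le\min\{d,T\}$.
- $\widehat m_t=\frac{1-\beta}{1-\beta^t}\sum_{s=1}^t\beta^{t-s}g_s$: the bias-corrected momentum, for $0\le\beta<1$. When $\beta=0$, it equals $g_t$.

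### 2.1 The Hidden Vector Update

For $\epsilon\ge0$, define
$$
\mathrm{HV}_\epsilon(v,m)=(1-k)v+km,\qquad k=\frac{\langle v-m,v\rangle}{\|v-m\|^2+\epsilon},
$$
with $0/0=0$. HVAdam uses $\mathrm{HV}_0$.

> **Algorithm 1: Hidden vector without restart**
> 1. Set $v_1\leftarrow g_1$.
> 2. For $t\ge2$, set $v_t\leftarrow\mathrm{HV}_0(v_{t-1},g_t)$.

Every affine combination $v$ of gradients satisfies $\|v\|^2=\|v^*\|^2+\|v-v^*\|^2$. Each step therefore minimizes the true error along its line. Comparing with the choice $k=1/t$ gives $\mathbb E\|v_T-v^*\|^2\le\sigma^2/T$ by induction.

### 2.2 Problems and Motivation

Zhang et al. (2025, Sec. B) derive an $O(1/T)$ bound from the inequality $\|v_T-v^*\|\le\min_{t\le T}\|\zeta_t\|$, assuming that $\|\zeta\|$ is half-normal. Under that assumption, keeping the shortest input already achieves this rate. In their example $4|x-y|+|x+y|$, however, the two wall gradients both have $\|\zeta\|=4\sqrt2$.

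The version of that example with many walls is
$$
f(\theta)=\langle v^*,\theta\rangle+\sum_j\sqrt{\lambda_j}\,|\langle e_j,\theta\rangle|.
$$
At a point on a uniformly random side of every wall, the gradient noise is
$$
\zeta_t=\sum_j\sqrt{\lambda_j}\,\chi_{t,j}e_j,
$$
where the $\chi_{t,j}$ are independent uniform signs. We call this model the *sign valley*. Here $\|\zeta_t\|=\sigma$, so all progress must come from cancellation between gradients.

## 3 The Restarted Hidden Vector

> **Algorithm 2: Hidden vector with one restart**
> **Input:** $T=3n$, $\beta$, $\epsilon$
> 1. Maintain $\widehat m_t$ throughout, and compute $\bar g=\frac1n\sum_{t\le n}g_t$.
> 2. **Restart:** set $v_{2n}\leftarrow\bar g$.
> 3. For $2n<t\le T$, set $v_t\leftarrow\mathrm{HV}_\epsilon(v_{t-1},\widehat m_t)$.

The algorithm stores a constant number of vectors. Its middle third lets the momentum forget the samples used in $\bar g$. HVAdam restarts from the current momentum when a cosine test fails, whereas this restart is scheduled and uses a long average. Formal statements and proofs are in Secs. B–E of the appendix.

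**Hidden Vector without Restart.** Consider a sign valley with infinitely many walls and $\sum_j\lambda_j\log(\sigma^2/\lambda_j)<\infty$. Theorem B.1 shows that Algorithm 1 satisfies
$$
\sum_{t\le T}\|v_t-v^*\|^2=\frac{\sigma^2}{2}\log d_T+O(1)\qquad\text{almost surely.}
$$
The sum diverges however quickly the slopes decay, so the error is not $O(T^{-1/2-\delta})$ for any $\delta>0$. When $\lambda_j\sim cj^{-a}$, the theorem gives
$$
T\|v_T-v^*\|^2\longrightarrow\frac{\sigma^2}{2a}\qquad\text{almost surely.}
$$

**Restart Strategy.** Algorithm 1 gives large weights to its first samples, and their noise in weak directions is removed slowly. Averaging shrinks every direction by a factor $\sqrt n$. From that starting point, the update behaves like a product of Kaczmarz projections and removes the strong directions.

For $\beta=0$, $\sigma_p\le R$ and $\epsilon=R^2$, Theorem C.1 gives
$$
\mathbb E\|v_T-v^*\|\le122\,R\,\frac{d_T^{1/2-1/p}}{T^{1-1/p}}. \tag{1}
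$$
For bounded noise, this is $O(R\sqrt{d_T}/T)$. In a sign valley, the bound also holds for the undamped update $\epsilon=0$.

**Momentum Inputs.** For bounded noise, Theorem D.1 gives the rate $R\sqrt{d_T}/T$ for every fixed $\beta\in(0,1)$.

**Optimality.** Theorem E.1 matches (1), up to a constant, in the worst case over noise of a given rank. It applies to all estimators.

## 4 Validation on Representative Valleys

The following comparison is a consequence of the theorems. It lists the error in sign valleys with $\sigma=1$ and $\beta=\epsilon=0$.

| Method | Two walls, worst slopes for given $T$ | $\lambda_j\sim cj^{-a}$ |
|---|---|---|
| Average only (root mean square) | $T^{-1/2}$ | $T^{-1/2}$ |
| Update only | $\Theta(T^{-1/2})$ in mean | $\sim(2aT)^{-1/2}$ almost surely |
| Average, then update (mean) | $O(T^{-1})$ | $O(T^{-1+1/(2a)})$ |

Each ingredient alone has exponent $1/2$. Together they give a larger exponent for every $a>1$.

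## 5 Conclusion

The hidden vector can achieve a $1/T$ rate without nearly noiseless inputs. In general this requires more than the greedy update, and one restart is enough to reach the minimax rate.

The results concern estimation in a fixed valley with independent gradients and orthogonal noise. They do not analyze the parameter trajectory of HVAdam. The slow rates for Algorithm 1 are proved without momentum, and we have not determined how momentum changes the constant $1/(2a)$.

# Appendix

## A Pathwise Analysis of the Update

Run $\mathrm{HV}_\epsilon$ from $v^*+u_0$ with inputs $v^*+\xi_t$, where $u_0$ and the $\xi_t$ are arbitrary vectors orthogonal to $v^*$. Write
$$
u_t=v_t-v^*,\qquad q_t=\|u_t\|^2,\qquad x_t=\langle u_{t-1},\xi_t\rangle,
$$
$$
D_t=\|\xi_t\|^2+\epsilon,\qquad L_t=\|u_{t-1}-\xi_t\|^2+\epsilon=D_t-2x_t+q_{t-1}.
$$
Assume $D_t>0$. Define the contractions $A_t=I-\xi_t\xi_t^\top/D_t$ and their products $\Pi_t=A_t\cdots A_1$, with $\Pi_0=I$.

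If $L_t=0$, the vector does not move. Otherwise, direct expansion gives
$$
k_t=\frac{q_{t-1}-x_t}{L_t},\qquad q_t\le q_{t-1}-k_t^2L_t, \tag{2}
$$
with equality when $\epsilon=0$, and
$$
u_t=(1-k_t)A_tu_{t-1}+b_t\xi_t,\qquad b_t=\frac{q_{t-1}-x_t^2/D_t}{L_t}\in\Big[0,\frac{q_{t-1}}{L_t}\Big]. \tag{3}
$$
In particular, $q_t$ is nonincreasing.

For every vector $y$ and scalar $b$,
$$
\|A_ty+b\xi_t\|^2\le\|y\|^2+D_tb^2-\langle y,\xi_t\rangle^2/D_t. \tag{4}
$$
To see this, expand $\|y+(b-\langle y,\xi_t\rangle/D_t)\xi_t\|^2$ and use $\|\xi_t\|^2\le D_t$. This energy inequality and the next lemma are standard in adaptive filtering; compare Hassibi, Sayed, and Kailath (1996).

**Lemma A.1.** For a vector $h$, let $Q=\sum_{t\le n}\langle h,\xi_t\rangle^2/D_t$. Then
$$
\|\Pi_nh-h\|^2\le Q,\qquad \sum_{t\le n}\frac{\langle\Pi_{t-1}h,\xi_t\rangle^2}{D_t}\le\min\{\|h\|^2,4Q\}.
$$

***Proof:*** Summing (4) with $b=0$ gives the bound $\|h\|^2$. The vectors $y_t=\Pi_th-h$ satisfy $y_t=A_ty_{t-1}-\langle h,\xi_t\rangle\xi_t/D_t$. Hence (4) gives
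$$
\|y_n\|^2+\sum_{t\le n}\langle y_{t-1},\xi_t\rangle^2/D_t\le Q.
$$
The remaining claims follow, since $\Pi_{t-1}h=y_{t-1}+h$. ∎

**Lemma A.2.** Suppose that $D_t\ge r^2>0$ for all $t$, and let $\pi_t=\prod_{s\le t}(1-k_s)$.

(i) If $N\ge1$ and $Nq_0\le r^2/100$, then for $t\le N$,
$$
\frac89\le\pi_t\le\frac98,\qquad \Big\|\frac{u_t}{\pi_t}-\Pi_tu_0\Big\|^2\le\frac2{r^2}\sum_{s=0}^{t-1}q_s^2.
$$

(ii) For every $n\ge1$ and every $u_0$,
$$
q_n\le2\Big(\frac1n+\frac{100q_0}{r^2}\Big)\sum_{t=0}^{n-1}\|\Pi_tu_0\|^2.
$$

***Proof:*** (i) The triangle inequality gives $\sqrt{L_t}\ge\sqrt{D_t}-\sqrt{q_0}\ge0.9\sqrt{D_t}$. By (2) and Cauchy–Schwarz,
$$
\sum_{t\le N}|k_t|\le\frac{\sqrt{Nq_0}}{0.9r}\le\frac19.
$$
Thus $8/9\le\pi_t\le e^{1/9}\le9/8$.

By (3), the differences $y_t=u_t/\pi_t-\Pi_tu_0$ satisfy $y_0=0$ and $y_t=A_ty_{t-1}+(b_t/\pi_t)\xi_t$. Sum (4), using
$$
\frac{D_tb_t^2}{\pi_t^2}\le\frac{(9/8)^2q_{t-1}^2}{0.81^2D_t}\le\frac{2q_{t-1}^2}{r^2}.
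$$

(ii) We may assume $q_0>0$. Put $N=\min\{n-1,\lfloor r^2/(100q_0)\rfloor\}$ and $S=\sum_{t=0}^Nq_t$. Part (i) gives
$$
\sum_{t=0}^N\|y_t\|^2\le2Nq_0S/r^2\le S/50,
$$
which is also true when $N=0$. By Minkowski's inequality,
$$
\Big(\sum_{t=0}^N\|\Pi_tu_0\|^2\Big)^{1/2}\ge\Big(\frac89-\frac1{\sqrt{50}}\Big)\sqrt S\ge\sqrt{S/2}.
$$
Finally, $q_n\le S/(N+1)$ and $N+1\ge\min\{n,r^2/(100q_0)\}$. ∎

## B Convergence Analysis without Restart

**Theorem B.1.** Run Algorithm 1 under the following assumptions:

- The gradients come from a sign valley with infinitely many walls.
- $\sum_j\lambda_j\log(\sigma^2/\lambda_j)<\infty$.

Let $F(T)=\sum_j(1-e^{-2T\lambda_j/\sigma^2})$, so that $(1-e^{-2})d_T\le F(T)\le2d_T$. Then
$$
\sum_{t\le T}\|v_t-v^*\|^2-\frac{\sigma^2}{2}\log F(T)
$$
converges almost surely to a finite limit. If $\lambda_j\sim cj^{-a}$ with $c>0$ and $a>1$, then $T\|v_T-v^*\|^2\to\sigma^2/(2a)$ almost surely.

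***Proof:*** Rescale so that $\sigma=1$. We use Sec. A with $u_1=\zeta_1$, $\xi_t=\zeta_t$ and $D_t=1$. Let $\mathcal F_t$ be the natural filtration, let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\mathcal F_t$, and put $S_T=\sum_{t=1}^Tq_t$.

The law of $\zeta_t$ has no atoms, so almost surely $\zeta_t\ne u_{t-1}$. Since $q_{t-1}\le1$, this gives $x_t<1$ and $1-k_t=(1-x_t)/L_t>0$. Define
$$
W_1=1,\qquad W_t=\frac{W_{t-1}}{1-k_t},\qquad U_t=W_tu_t.
$$
Then $U_t=\sum_{s\le t}\gamma_s\zeta_s$, where
$$
\gamma_1=1,\qquad \gamma_t=W_{t-1}\frac{q_{t-1}-x_t}{1-x_t}\quad(t\ge2). \tag{5}
$$
We will compute the growth of $V_T=\sum_{t=1}^{T-1}\|U_t\|^2$ in two ways.

**Step 1: The normalizing factor.** By (2), $(q_{t-1}-x_t)^2\le4(q_{t-1}-q_t)$. Since $\mathbb E_{t-1}x_t=0$, we get $\sum_t\mathbb E(q_{t-1}^2+x_t^2)\le4$. Thus both $\sum_t(q_{t-1}^2+x_t^2)$ and the martingale $\sum_tx_t$ converge almost surely. Also, for large $t$,
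$$
\log\frac{W_t}{W_{t-1}}=\log\frac{1-2x_t+q_{t-1}}{1-x_t}=q_{t-1}-x_t+O(q_{t-1}^2+x_t^2).
$$
Consequently there is a finite random variable $\Lambda$ such that
$$
\log W_t-S_{t-1}\longrightarrow\Lambda\qquad\text{almost surely.} \tag{6}
$$

**Step 2: Localization.** By (2), $q_t=(q_{t-1}-x_t^2)/L_t$. If $x_t\le0$, then $1/q_t\ge1/q_{t-1}+1$, with $1/0=\infty$. This event has conditional probability at least $1/2$. The martingale strong law therefore gives $q_t\le3/t$ for all large $t$, almost surely.

Fix an integer $m\ge768$ and let $\tau=\inf\{t\ge m:q_t>3/t\}$. The events $\{\tau=\infty\}$ increase with $m$ to an event of probability one. It suffices to prove the theorem on each of them.

For $m<t\le\tau$, we have $|x_t|\le\sqrt{q_{t-1}}\le1/16$ and $W_t\le2W_{t-1}$. Given $\mathcal F_m$, all quantities below that are stopped at $T\wedge\tau$ are therefore bounded.

**Step 3: A potential identity.** Put $z_{t,j}=\sum_{s\le t}\gamma_s\chi_{s,j}$, so that $\|U_t\|^2=\sum_j\lambda_jz_{t,j}^2$. Let $x^\pm$ be the values of $x_t$ when $\chi_{t,j}$ is set to $\pm1$. Write (5) as $\gamma_t=W_{t-1}\big(1-\frac{1-q_{t-1}}{1-x_t}\big)$ and average over this one sign. For $m<t\le\tau$, we obtain
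$$
\mathbb E_{t-1}[\gamma_t\chi_{t,j}]=-\vartheta_{t,j}\lambda_jz_{t-1,j},\qquad
\vartheta_{t,j}=\mathbb E_{t-1}\frac{1-q_{t-1}}{(1-x^+)(1-x^-)}. \tag{7}
$$
Since $|x^\pm|\le\sqrt{q_{t-1}}$, we have $|\vartheta_{t,j}-1|\le4\sqrt{q_{t-1}}$.

Define $f_j(n)=1-(1-2\lambda_j)^n$ and $\widetilde F(n)=\sum_jf_j(n)$. These functions have the following properties, where $C$ denotes a constant depending only on the spectrum.

- $0\le f_j(n)\le2\min\{1,n\lambda_j\}$, and $f_j(n+1)-f_j(n)=2\lambda_j(1-f_j(n))$.
- $f_j(n)\le Cf_j(n+1)$. Indeed, $f_j$ is nondecreasing unless $\lambda_j>1/2$. There is at most one such index, and for it $f_j(n+1)\ge1-(1-2\lambda_j)^2>0$.
- $\widetilde F(n)=F(n)+O(1)$, because $0\le e^{-2n\lambda}-(1-2\lambda)^n\le\lambda$ for $\lambda\le1/2$.

Also, $F(n)\to\infty$ and $0\le F(n+1)-F(n)\le2$.

Fix a horizon $T>m$ and set
$$
\Phi_t=\sum_jf_j(T-t)z_{t,j}^2,\qquad H_t=\sum_jf_j(T-t)z_{t-1,j}\chi_{t,j}.
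$$
Note that $\Phi_T=0$. Expanding the squares and using (7) gives, for $m<t\le T\wedge\tau$,
$$
\Phi_t-\Phi_{t-1}=\gamma_t^2\widetilde F(T-t)+\Delta_t-2Y_t, \tag{8}
$$
where $\Delta_t=2\gamma_tH_t-2\mathbb E_{t-1}[\gamma_tH_t]$ and
$$
Y_t=\sum_j\lambda_jz_{t-1,j}^2\big(1+f_j(T-t)(\vartheta_{t,j}-1)\big).
$$
Uniformly in $T$,
$$
\big|Y_t-\|U_{t-1}\|^2\big|\le8\sqrt{q_{t-1}}\,\|U_{t-1}\|^2\le\tfrac12\|U_{t-1}\|^2. \tag{9}
$$

Let
$$
G(T)=\Big(\sum_{s\le m}|\gamma_s|\Big)^2+\mathbb E_m\sum_{m<t\le T\wedge\tau}\gamma_t^2.
$$
For every stopping time $\rho$ with $m\le\rho\le T\wedge\tau$, equations (8) and (9) imply
$$
\mathbb E_m\Big[\Phi_\rho+\sum_{m<t\le\rho}\|U_{t-1}\|^2\Big]\le2d_TG(T). \tag{10}
$$

**Step 4: The weights are square summable.** By (3), $U_t=A_tU_{t-1}+W_tb_t\zeta_t$. Hence $\gamma_t=W_tb_t-\langle U_{t-1},\zeta_t\rangle$. For $m<t\le\tau$,
$$
(W_tb_t)^2=W_{t-1}^2\Big(\frac{q_{t-1}-x_t^2}{1-x_t}\Big)^2\le4q_{t-1}\|U_{t-1}\|^2\le\frac{12\|U_{t-1}\|^2}{t-1}.
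$$
Take all sums over $m<t\le T\wedge\tau$. Inequality (4) gives $\sum\langle U_{t-1},\zeta_t\rangle^2\le\|U_m\|^2+\sum(W_tb_t)^2$. Therefore
$$
\sum\gamma_t^2\le2\|U_m\|^2+48\sum\frac{\|U_{t-1}\|^2}{t-1}.
$$
Split the last sum at the times $n_l=2^lm$, and apply (10) with horizon $n_l$ to the $l$-th block. For a finite $\mathcal F_m$-measurable $C_m$, this gives
$$
G(n_i)\le C_m+192\sum_{l=1}^i\frac{d_{n_l}}{n_l}G(n_l).
$$
The coefficients are summable, since
$$
\sum_{l\ge1}\frac{d_{n_l}}{n_l}\le\sum_j\sum_{l\ge1}\min\{2^{-l},\lambda_j\}\le\sum_j\lambda_j\big(2+\log_2(1/\lambda_j)\big)<\infty.
$$
Choose $l_0$ with $192\sum_{l>l_0}d_{n_l}/n_l\le1/2$. As $G$ is nondecreasing, the terms with $l>l_0$ contribute at most $G(n_i)/2$. It follows that $G_\infty=\sup_TG(T)<\infty$. On $\{\tau=\infty\}$, we thus have $\Gamma:=\sum_t\gamma_t^2\in[1,\infty)$ almost surely.

**Step 5: The martingale is negligible.** Let
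$$
\alpha_t=W_{t-1}^2\mathbb E_{t-1}(q_{t-1}-x_t)^2,\qquad B=\sum_{m<t\le\tau}\alpha_t.
$$
By (5), $\mathbb E_mB\le4G_\infty$.

Any affine function $X$ of independent signs satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Apply this to $q_{t-1}-x_t$ and to $H_t$. By Cauchy–Schwarz,
$$
\mathbb E_{t-1}\Delta_t^2\le C\alpha_t\sum_jf_j(T-t)^2z_{t-1,j}^2\le C\alpha_t\Phi_{t-1}.
$$
So $M_T=\sum_{m<t\le T\wedge\tau}\Delta_t$ is the final value of a martingale with predictable variation at most $CB\max_{m\le t\le T\wedge\tau}\Phi_t$.

By (10) at a first passage time, this maximum exceeds $d_T^{4/3}$ with conditional probability at most $2G_\infty d_T^{-1/3}$. By Markov's inequality, $B$ exceeds $d_T^{1/6}$ with conditional probability at most $4G_\infty d_T^{-1/6}$. Outside these events, the variation is at most $Cd_T^{3/2}$. Stop the martingale before its variation exceeds this level and apply Chebyshev's inequality. This yields
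$$
\mathbb P_m\big(|M_T|\ge d_T^{5/6}\big)\le C(1+G_\infty)d_T^{-1/6}.
$$
Let $T_i$ be the first integer with $F(T_i)\ge i^7$. Then $F(T_{i+1})/F(T_i)\to1$, and Borel–Cantelli gives $M_{T_i}=o(F(T_i))$ almost surely.

**Step 6: The limit.** On $\{\tau=\infty\}$, summing (8) gives
$$
2\sum_{m<t\le T}Y_t=\Phi_m+\sum_{m<t\le T}\gamma_t^2\widetilde F(T-t)+M_T.
$$
By dominated convergence, the middle term divided by $F(T)$ tends to $\sum_{t>m}\gamma_t^2$. For the first term, write
$$
\Phi_m=\sum_{s,s'\le m}\gamma_s\gamma_{s'}\sum_jf_j(T-m)\chi_{s,j}\chi_{s',j}.
$$
When $s\ne s'$, the inner sum has mean zero and variance at most $4d_T$. By Chebyshev's inequality and Borel–Cantelli, it is almost surely $o(F(T))$ along $T_i$. Hence $\Phi_m/F(T)\to\sum_{s\le m}\gamma_s^2$ along $T_i$.

Together with (9) and $q_t\to0$, this shows that $V_T\to\infty$ and $2V_{T_i}\sim\Gamma F(T_i)$. Since $V$ and $F$ are nondecreasing,
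$$
2V_T\sim\Gamma F(T).
$$
On the other hand, (6) gives
$$
2\|U_t\|^2=2W_t^2q_t=(1+o(1))\,e^{2\Lambda}\big(e^{2S_t}-e^{2S_{t-1}}\big).
$$
Summing gives $2V_{T+1}\sim e^{2\Lambda+2S_T}$. Therefore $S_T-\frac12\log F(T)\to\frac12\log\Gamma-\Lambda$, which is the first claim.

If $\lambda_j\sim cj^{-a}$, comparison with an integral gives $F(T)\sim c'T^{1/a}$ for some $c'>0$. For every $\kappa>0$, it follows that
$$
S_{\lfloor\kappa T\rfloor}-S_T\longrightarrow\frac{\log\kappa}{2a}.
$$
Because $q_t$ is nonincreasing, $\frac{\log\kappa}{2a(\kappa-1)}$ is a lower bound for $\liminf Tq_T$ when $\kappa>1$, and an upper bound for $\limsup Tq_T$ when $\kappa<1$. Let $\kappa\to1$. ∎

**Proposition B.2.** For every $T\ge3$, there is a sign valley with two walls and $\sigma=1$ in which Algorithm 1 has $\|v_T-v^*\|\ge1/(15\sqrt T)$ with probability at least $1/4$.

***Proof:*** Take $(\lambda_1,\lambda_2)=(1-\eta^2,\eta^2)$ with $\eta=1/(10\sqrt T)$. With probability $1/4$, the first two samples differ in their first sign and agree in their second. Then $u_2=\pm\eta e_2$, and $|\langle u_2,\zeta_t\rangle|=\eta^2$ for all $t$. Apply Lemmas A.1 and A.2(i) to the remaining steps, with $r=1$:
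$$
\|u_T\|\ge\frac89\big(\eta-\sqrt T\eta^2-\sqrt{2T}\eta^2\big)\ge\frac23\eta.\qquad∎
$$

## C Convergence Analysis with Restart

**Theorem C.1.** Run Algorithm 2 with $\beta=0$ under the following assumptions:

- $\sigma_p<\infty$ for some $p\in[2,\infty]$.
- $\|\zeta\|^2+\epsilon\ge\sigma^2/K$ almost surely, for some $K\ge1$.

Then
$$
\mathbb E\|v_T-v^*\|\le86K\sqrt{\sigma_p^2+\epsilon}\;\frac{d_T^{1/2-1/p}}{T^{1-1/p}}.
$$
One may take $K=1$ whenever $\epsilon\ge\sigma^2$, and also in a sign valley with $\epsilon=0$.

***Proof:*** Count time from the restart. Then $u_0=\bar g-v^*$ is independent of the $n$ subsequent inputs, and $\mathbb Eq_0=\sigma^2/n$. Put $r^2=\sigma^2/K$ and $M=\sum_{t=0}^{n-1}\mathbb E[\Pi_t^\top\Pi_t]$, so that $0\preceq M\preceq nI$. Lemma A.2(ii) and Cauchy–Schwarz give
$$
(\mathbb E\|u_n\|)^2\le\frac{202K}{n}\,\mathbb E\langle u_0,Mu_0\rangle=\frac{202K}{n^2}\,\mathbb E\langle\zeta,M\zeta\rangle. \tag{11}
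$$

Let $D=\|\zeta\|^2+\epsilon$ and $\ell=\langle\zeta,M\zeta\rangle/D\in[0,n]$. We bound $\mathbb E\ell$ by telescoping over a basis, in the spirit of Evron et al. (2022). The $A_t$ are symmetric and i.i.d., so $\Pi_t^\top$ has the same law as $\Pi_t$. Hence Lemma A.1 gives
$$
\mathbb E\ell=\sum_j\mathbb E\sum_{t=1}^n\frac{\langle\Pi_{t-1}e_j,\xi_t\rangle^2}{D_t}\le\sum_j\min\Big\{1,\frac{4n\lambda_j}{r^2}\Big\}\le4Kd_n.
$$
By Hölder's inequality and $\ell\le n$,
$$
\mathbb E\langle\zeta,M\zeta\rangle=\mathbb E[D\ell]\le(\sigma_p^2+\epsilon)\,n^{2/p}(4Kd_n)^{1-2/p}.
$$
Substitute this into (11), and use $n=T/3$, $d_n\le d_T$ and $3\sqrt{808}<86$. ∎

## D Convergence Analysis with Momentum Inputs

**Theorem D.1.** Run Algorithm 2 under the following assumptions:

- $\|\zeta\|\le R$ almost surely.
- $\epsilon=R^2$ and $0<\beta<1$.

Then $\mathbb E\|v_T-v^*\|\le C_\beta R\sqrt{d_T}/T$, where $C_\beta$ depends only on $\beta$.

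***Proof:*** Rescale so that $R=1$. Apply Sec. A with $u_0=\bar g-v^*$, $\xi_t=\widehat m_{2n+t}-v^*$ and $r=1$. By Lemma A.2(ii) and Cauchy–Schwarz, it suffices to prove
$$
\mathbb E\sum_{t=0}^{n-1}\|\Pi_tu_0\|^2\le C_\beta d_n/n. \tag{12}
$$
Write $A(\xi)=I-\phi(\xi)\xi^\top$ with $\phi(\xi)=\xi/(1+\|\xi\|^2)$. The map $\phi$ is $1$-Lipschitz and has norm at most $1/2$. Therefore
$$
\|(A(\xi')-A(\xi))h\|\le\|\xi'-\xi\|\,|\langle\xi,h\rangle|+\tfrac12|\langle\xi'-\xi,h\rangle|. \tag{13}
$$

**Step 1: Reduction to stationary inputs.** Set $\widetilde\zeta_s=\zeta_s$ for $s>n$, and use fresh independent copies of $\zeta$ for all integers $s\le n$. The sequence
$$
\widetilde\xi_t=(1-\beta)\sum_{l\ge0}\beta^l\widetilde\zeta_{2n+t-l}
$$
is stationary and independent of $u_0$, and $\|\xi_t-\widetilde\xi_t\|\le3\beta^n$. By (13), the corresponding products satisfy $\|\Pi_t-\widetilde\Pi_t\|\le5n\beta^n$. Since $n^2\beta^{2n}\le C_\beta/n$, it suffices to prove (12) for $\widetilde\Pi_t$.

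Now reverse time. Using a new i.i.d. sequence, again denoted by $\zeta_s$, put $\mu_s=(1-\beta)\sum_{l\ge0}\beta^l\zeta_{s+l}$. Fix $j$, and let $h_0=e_j$ and $h_s=A(\mu_s)h_{s-1}$. Then $h_s$ has the law of $\widetilde\Pi_s^\top e_j$.

Let $\zeta'$ be another independent copy of $\zeta$, and put $Z_s=(\mathbb E\langle h_s,\zeta'\rangle^2)^{1/2}$. We have
$$
\mathbb E\|\widetilde\Pi_su_0\|^2=\frac1n\sum_j\mathbb E\langle\widetilde\Pi_s^\top e_j,\zeta'\rangle^2.
$$
As $\sigma\le1$, it remains to prove, for each $j$,
$$
\sum_{s=0}^{n-1}Z_s^2\le C_\beta\min\{1,n\lambda_j\}. \tag{14}
$$

**Step 2: The observed directions.** Put $y_s=|\langle h_{s-1},\mu_s\rangle|$. The denominators $1+\|\mu_s\|^2$ lie in $[1,2]$, and $\mathbb E\langle e_j,\mu_s\rangle^2\le\lambda_j$. So Lemma A.1 gives
$$
\mathbb E\sum_{s=1}^{n+1}y_s^2\le16\min\{1,n\lambda_j\}. \tag{15}
$$
Since $\|h_s-h_{s-1}\|\le y_s$, we have $|\langle h_{i-1},\mu_l\rangle|\le\sum_{k=i}^ly_k$ for $i\le l$. The identity $(1-\beta)\zeta_l=\mu_l-\beta\mu_{l+1}$ then gives
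$$
|\langle h_{i-1},\zeta_l\rangle|\le\frac2{1-\beta}\sum_{k=i}^{l+1}y_k\qquad(1\le i\le l). \tag{16}
$$

**Step 3: Exchanging one sample.** Fix $s$. Replace $\zeta_{s+1}$ by $\zeta'$, and mark the resulting vectors with primes. For $i\le s$,
$$
\mu_i'-\mu_i=w_{s-i}(\zeta'-\zeta_{s+1}),\qquad w_l=(1-\beta)\beta^{l+1}.
$$
The operators $A(\mu_i')$ are contractions, so (13) gives
$$
\|h_s'-h_s\|\le\sum_{i=1}^sw_{s-i}\Big(2y_i+\tfrac12|\langle h_{i-1},\zeta_{s+1}\rangle|+\tfrac12|\langle h_{i-1},\zeta'\rangle|\Big).
$$
By exchangeability, $Z_s$ is the $L^2$ norm of $\langle h_s',\zeta_{s+1}\rangle$. This variable has absolute value at most $|\langle h_s,\zeta_{s+1}\rangle|+\|h_s'-h_s\|$. Applying (16) and Minkowski's inequality yields
$$
Z_s\le C_\beta\sum_{k=1}^{s+2}\beta^{s+2-k}(\mathbb Ey_k^2)^{1/2}+\frac12\sum_{i=1}^sw_{s-i}Z_{i-1}.
$$
Take Euclidean norms over $0\le s<n$ and apply Young's convolution inequality. Since $\sum_lw_l\le1$, the last term can be absorbed on the left. Then (15) proves (14). ∎

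## E Lower Bound for All Estimators

**Theorem E.1.** Let $1\le d\le T$, $p\in[2,\infty]$ and $R>0$. For every estimator $\widehat v(g_1,\dots,g_T)$ in $\mathbb R^{d+1}$, possibly randomized, there is a model with noise rank at most $d$ and $\sigma_p\le R$ such that
$$
\mathbb E\|\widehat v-v^*\|\ge\frac R{12}\,\frac{d^{1/2-1/p}}{T^{1-1/p}}.
$$

***Proof:*** We use a hypercube of alternatives, as in Assouad's method. Let $e_0,\dots,e_d$ now be the standard basis. Put $c=\frac R3(T/d)^{1/p}$ and draw $\chi\in\{\pm1\}^d$ uniformly. Given $\chi$, let $z$ equal $c\chi_je_j$ with probability $1/(2T)$ for each $1\le j\le d$, and $0$ otherwise. Define
$$
\mu=\frac c{2T}\sum_{j=1}^d\chi_je_j,\qquad h=\|\mu\|=\frac{c\sqrt d}{2T},
$$
$$
v^*=\mu+he_0,\qquad \zeta=z-\mu-\frac{\langle\mu,z-\mu\rangle}{h}e_0.
$$
For each $\chi$, the noise is centered, orthogonal to $v^*$, and of rank at most $d$. Also $\|\zeta\|\le\sqrt2\|z-\mu\|$, so $\sigma_p\le2\sqrt2\,c\,(d/(2T))^{1/p}\le R$.

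The observed gradient is
$$
v^*+\zeta=z+\Big(2h-\frac{\|z\|^2}{2Th}\Big)e_0,
$$
which is a function of $z$ that does not involve $\chi$.

Let $J$ be the set of indices that appear in none of the $T$ samples. Then $\mathbb E|J|=d(1-\frac1{2T})^T\ge d/2$. Given the data, the signs in $J$ are still uniform. Flipping all of them moves $v^*$ by $c\sqrt{|J|}/T$. By the triangle inequality, the conditional expected error is at least
$$
\frac{c\sqrt{|J|}}{2T}\ge\frac{c|J|}{2T\sqrt d}.
$$
The error averaged over $\chi$ is therefore at least $c\sqrt d/(4T)$, and some $\chi$ attains this bound. ∎

**Corollary E.2.** For $T\ge3$, the minimax expected error over models in $\mathbb R^{d+1}$ with noise rank at most $d$ and $\sigma_p\le R$ is
$$
\Theta\!\left(R\,\frac{\min\{d,T\}^{1/2-1/p}}{T^{1-1/p}}\right),
$$
with absolute constants.

***Proof:*** For the upper bound, discard at most two samples and apply Theorem C.1 with $\epsilon=R^2$. For the lower bound, apply Theorem E.1 with rank $\min\{d,T\}$. ∎
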